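\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}

\title{The Optimal Order of Convergence of Limited Memory Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Limited memory quasi-Newton methods compress what they have learned about an objective function into a few vectors, and many rules for this compression have been proposed. In this article, we determine how fast any such rule can make a method converge. For strongly convex functions of $n$ variables with Lipschitz continuous Hessians, the best R-order per gradient evaluation that can be reached with $m\le n$ stored vectors is $m^{(1+o(1))/n}$, where $o(1)$ tends to zero as $m$ grows, uniformly in $n$. Halving the number of gradient evaluations needed for very high accuracy thus requires squaring the number of vectors, and $\sqrt n$ vectors are half as efficient as unlimited memory. If the Hessian at the minimizer is a scaled identity plus a matrix of rank $r\geq m$, then $r$ takes the place of $n$. We attain this order with a globally convergent method that stores $O(mn)$ numbers. The matching bound holds for every method that forms its stored vectors and trial points by linear combinations, even if it uses randomness, unlimited computation and its entire history to choose the coefficients.
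\end{abstract}

\section{Introduction}

In many large optimization problems, the cost of a run is dominated by gradient evaluations, while the available memory holds only a modest number of vectors. A method for such problems has to decide, after every gradient, what to keep. Its user has to decide how much memory to give it. Both decisions would be easier if we knew how much speed a stored vector can buy.

The best known rule for what to keep is that of L-BFGS \cite{LN}, which retains the most recent curvature pairs and is guaranteed to converge linearly. Berahas, Curtis and Zhou \cite{BCZ} aggregate old pairs, and recover the full memory BFGS iterations when the steps stay in a small subspace. Berglund and Johansson \cite{BJ} treat the decision as an optimization problem. They solve nearest matrix problems over the low-rank plus shift matrices and apply the solutions after each update, so that all earlier gradients can influence the model. Their aim is to get the most out of each gradient under a memory constraint, but what they optimize is the change in the matrix, and the best achievable convergence rate is left open. Gao, Mokhtari and Koppel \cite{GMK} ask explicitly how a superlinear rate depends on the memory size. They obtain errors of the form $c^{t^2}$ after $t$ iterations, under a structural assumption on the error of the Hessian approximation.

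The classical measure of fast local convergence is the R-order per evaluation \cite{OR}. A method has order $\tau$ if the number of correct digits after $t$ gradient evaluations grows like $\tau^t$. It then needs about $\log\log(1/\varepsilon)/\log\tau$ evaluations to reach accuracy $\varepsilon$. Restarted conjugate gradient methods store $O(1)$ vectors and converge quadratically every $n$ steps \cite{Cohen}, which gives $\log\tau$ of order $1/n$. With a full matrix, the secant method under a linear independence condition \cite{OR}, and the difference Newton methods of Shamanskii \cite{Sham} and Brent \cite{Brent}, reach $\log\tau\approx(\log n)/n$. Storing a full matrix is not in itself enough for fast stepwise convergence, as BFGS can have Q-order one \cite{LLW}.

Lower bounds that account for memory have been developed for nonsmooth convex problems, with memory counted in bits \cite{MSSV,BZJ,MNS}. They do not apply to orders of convergence, where the function is smooth and the stored numbers have unlimited precision. Quadratic functions cannot serve as hard examples either, since conjugate gradients minimize them exactly with $O(1)$ vectors.

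In this paper, we determine the best order $\tau$ for all sufficiently large memory sizes. For functions with Lipschitz continuous Hessians and $10\le m\le n$ stored vectors, we show that
\[
 \frac{m}{C\log^2m}\le\tau^n\le Cm\log^2m
\]
with an absolute constant $C$. In other words, $n$ gradient evaluations can multiply the number of correct digits by about $m$, and no compression rule can sustain more. The full result, Theorem~\ref{thm:main}, also covers H\"older continuous Hessians and Hessians that have low-rank plus shift structure at the minimizer.

In the first part of the paper, we study two matrix problems. We show that a block of $s$ vectors allows an inverse to be applied with $O(n/s)$ matrix-vector products. This builds on known ideas: block Krylov representations of inverses in exact linear algebra \cite{EGGSV}, short representations of recycled Krylov spaces \cite{NG}, and Krylov spaces augmented by a random block \cite{CHLZ}. We then prove that much shorter recurrences cannot apply an inverse, even approximately, and even with the help of a subspace that fills most of the space.

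In the second part, we apply these results to optimization. The first gives an algorithm that, like Shamanskii's, reuses curvature information for many steps. The second gives the matching bound, which is our main contribution. Its proof differentiates the run of an arbitrary method with respect to the part of the Hessian that the method has not yet seen. If the method makes rapid progress, this derivative is a short recurrence that applies the inverse Hessian.

\section{Matrix inversion problems}\label{sec:matrix}

We write $\|\cdot\|$ for the Euclidean and induced $l^2$ norms, and $\Pi_Q$ for the orthogonal projection onto a subspace $Q$. As in \cite{BJ}, $\mathcal L_{r,n}$ denotes the symmetric $n\times n$ matrices that are a multiple of the identity plus a matrix of rank at most $r$. The facts (S1)--(S4) about semialgebraic sets are stated in the appendix.

\subsection{Applying an inverse with few products}

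\begin{theorem}\label{thm:inverse}
Let $H\in\mathcal L_{r,n}$ be positive definite, let $s\ge1$ and let $q=\lceil r/s\rceil+1$. For almost every $Z\in\R^{n\times s}$, there are a polynomial $\pi$ of degree less than $q$ and a matrix $S$ such that
\[
 H^{-1}=\pi(H)+[Z,HZ,\dots,H^{q-1}Z]\,S .
\]
\end{theorem}
\begin{proof}
Let the eigenspaces of $H$ have dimensions $n_i$ and projections $\Pi_i$, and put $d=\sum_i\min(n_i,s)\le r+s\le qs$. The range of $[Z,\dots,H^{q-1}Z]$ lies in the direct sum of the ranges of the $\Pi_iZ$, whose dimension is at most $d$.

Choose $\min(n_i,s)$ orthonormal vectors in each eigenspace, list them eigenspace by eigenspace, and deal them cyclically into $s$ groups. Each group has at most $q$ vectors, with distinct eigenvalues. If the columns of $Z$ are the sums of the groups, then $[Z,\dots,H^{q-1}Z]$ has rank $d$, since Vandermonde matrices are nonsingular. A minor of order $d$ is therefore a nonzero polynomial in $Z$, and the rank is $d$ for almost every $Z$.

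In that case the range contains every eigenspace with $n_i\le s$. At most $d/s\le q$ eigenvalues remain. If $\pi$ interpolates $1/\lambda$ at those, the range also contains that of $H^{-1}-\pi(H)$.
\end{proof}

Storing $s$ eigenvectors of $H$ would shorten the conjugate gradient recurrence by at most $s$ steps. The theorem shows that $s$ generic vectors can divide its length by about $s$.

\subsection{Short recurrences cannot apply an inverse}

A method for nonlinear problems encounters several Hessians, so we need recurrences in several matrices. A real polynomial $R$ in noncommuting variables $X_0,\dots,X_p$ can be written uniquely as
\[
 R=R(0)+\sum_{l=0}^pX_l\,\partial_lR .
\]
We say that $R$ has \emph{length at most $T$} if its degree is at most $T$ and the polynomials $1$, $R$ and $\partial_{l_1}\cdots\partial_{l_i}R$, $i\geq1$, span a space of dimension at most $T+1$. This is a rank condition of the kind used by Nisan \cite{Nisan}, so it is preserved under limits.

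Let $\X=(X_0,\dots,X_p)$ be a tuple of symmetric $n\times n$ matrices and $Q$ a subspace. We call $(\X,Q,R)$ \emph{$(D,\varepsilon)$-degenerate} if $X_0\succ0$ and there is a subspace $W$ of codimension at most $D$ in $Q^\perp$ such that
\begin{equation}\label{eq:deg}
 \dist(R(\X)v,X_0Q)\le\varepsilon\|v\|\qquad\text{for all }v\in W .
\end{equation}
For $R=X_0P-1$, this says that $P(\X)$ acts on $W$ like $X_0^{-1}$, up to a correction from $Q$. Degeneracy is preserved when $Q$ is enlarged.

The \emph{transcript} of $\X$ on $Q$ is $(\Pi_Q,X_0\Pi_Q,\dots,X_p\Pi_Q)$. If $\dim Q^\perp=u$, the tuples with a given transcript form an affine space of dimension $e(u)=(p+1)u(u+1)/2$. The next lemma counts one unlikely coincidence for each of many right-hand sides, as is done in lower bounds for cryptographic problems with preprocessing \cite{CK}.

\begin{lemma}\label{lem:exact}
Let $R\ne0$ have length at most $T$, where $T\ge1$, and let $D+2T\le u/4$. Fix a transcript on a subspace $Q$ with $\dim Q^\perp=u$. The tuples with this transcript for which $(\X,Q,R)$ is $(D,0)$-degenerate form a set of dimension at most $e(u)-u^2/(8T)$.
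\end{lemma}
\begin{proof}
Let $c(w)\ge0$ be the smallest codimension of this set over all transcripts with $\dim Q^\perp=w$, the empty set having infinite codimension. We show that
\begin{equation}\label{eq:rec}
 c(w)\ge u/4+\min_{1\le t\le T}c(w-t)\qquad\text{for }w\ge u/2 .
\end{equation}
Starting from $w=u$, this can be applied at least $u/(2T)$ times, which proves the lemma.

The space in the definition of length has a basis $P_0=1,P_1,\dots,P_h$, $h\le T$, adapted to the filtration by degree, with $P_i(0)=0$ for $i\ge1$. Then $\partial_lP_i\in\spn(P_0,\dots,P_{i-1})$, and the tuples $(\partial_lP_i)_l$, $i\ge1$, are linearly independent.

Fix a transcript with $\dim Q^\perp=w$ that is compatible with $X_0\succ0$. It determines $X_0Q$, and $X_0Q\cap Q^\perp=\{0\}$. Fix also a subspace of $Q^\perp$ of dimension $D+1$. If $(\X,Q,R)$ is degenerate, this subspace contains a unit vector $v\in W$. The vectors $v_i=P_i(\X)v$, $0\le i\le h$, are then linearly dependent modulo $X_0Q$, while $v_0$ lies in neither $Q$ nor $X_0Q$. Taking the first dependence modulo either space, we find $t\in\{1,\dots,T\}$ and $Y\in\{Q,X_0Q\}$ such that
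\begin{equation}\label{eq:coll}
\begin{gathered}
 v_0,\dots,v_{t-1}\text{ are independent modulo }Q,\\
 v_t\in Y+\spn(v_0,\dots,v_{t-1}).
\end{gathered}
\end{equation}

Fix $v$, $t$ and $Y$, and let $\mathcal C$ be the set of all tuples with the given transcript that satisfy \eqref{eq:coll}. We have $v_i=\sum_lX_lv_{i,l}$, where $v_{i,l}=(\partial_lP_i)(\X)v$ is a fixed linear combination of $v_0,\dots,v_{i-1}$. Hence the tuples that produce given $v_1,\dots,v_{t-1}$ form an affine space, on which $v_t$ is an affine function. By the first line of \eqref{eq:coll}, the tuples $(v_{i,l})_l$, $1\le i\le t$, are independent modulo $Q$. So there are $\phi_0,\dots,\phi_p\in Q^\perp$ for which $\sum_l\phi_l^Tv_{i,l}$ is $0$ when $i<t$ and $1$ when $i=t$.

Let $Q^+=Q+\spn(v_0,\dots,v_{t-1})$ and $z\perp Q^+$. Adding $z\phi_l^T+\phi_lz^T$ to each $X_l$ preserves the transcript and $v_1,\dots,v_{t-1}$, and adds $z$ to $v_t$. These $z$ form a subspace of $Q^\perp$ of dimension $w-t$. As $Y\cap Q^\perp=\{0\}$, it meets $Y+\spn(v_0,\dots,v_{t-1})$ in dimension at most $t$. By (S2), $\mathcal C$ has codimension at least $w-2T$.

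A tuple that has the same transcript on $Q^+$ as a member of $\mathcal C$ produces the same $v_1,\dots,v_t$. Thus $\mathcal C$ is a disjoint union of affine spaces, one for each transcript on $Q^+$ that occurs. In each of them, the degenerate tuples have codimension at least $c(w-t)$. By (S2), the degenerate tuples in $\mathcal C$ have codimension at least $w-2T+c(w-t)$. Letting $v$ vary over its $D$-dimensional sphere lowers this by at most $D$. Since $w-2T-D\ge u/4$, we obtain \eqref{eq:rec}.
\end{proof}

We now let $Q$ depend on $\X$. A \emph{procedure with $M$ parameters} chooses linearly independent vectors $q_1,\dots,q_{n-u}$, where $q_i$ is a semialgebraic function of $\sigma\in\R^M$ and of the products $X_lq_{i'}$ with $i'<i$. We denote their span by $Q(\sigma,\X)$. Let $\mathcal K$ be the set of tuples with $I\preceq X_0\preceq3I$ and $\|X_l\|_F\le2$ for $l\ge1$.

\begin{theorem}\label{thm:short}
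Let $\mathcal R$ be a compact semialgebraic set of nonzero polynomials of length at most $T$, and assume that
\begin{equation}\label{eq:cond}
 D+2T\le u/4,\qquad M+\dim\mathcal R<u^2/(8T).
\end{equation}
For any procedure with $M$ parameters, the set of $\X\in\mathcal K$ such that $(\X,Q(\sigma,\X),R)$ is $(D,\varepsilon)$-degenerate for some $\sigma\in\R^M$ and $R\in\mathcal R$ has volume at most $C\varepsilon^\gamma$. The constants $C,\gamma>0$ depend on the procedure only through its complexity.
\end{theorem}
\begin{proof}
For fixed $\sigma$, the map from a symmetric tuple $\X$ to its transcript on $Q(\sigma,\X)$ has fibers of dimension $e(u)$. The set $\Theta$ of transcripts obtained from all $\sigma$ and all $\X\in\mathcal K$ therefore has dimension at most $d=M+e(n)-e(u)$. It has bounded complexity and lies in a fixed compact set.

Let $\Sigma(\Theta,\varepsilon)$ be the set of $\X\in\mathcal K$ for which there are $R\in\mathcal R$ and $Q$ such that the transcript of $\X$ on $Q$ is in $\Theta$ and $(\X,Q,R)$ is $(D,\varepsilon)$-degenerate. It contains the set in the theorem. For every semialgebraic $\Theta$ of dimension at most $d$, Lemma~\ref{lem:exact} and (S2) give
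\begin{equation}\label{eq:dim}
 \dim\Sigma(\Theta,0)\le d+\dim\mathcal R+e(u)-u^2/(8T)<e(n).
\end{equation}

Let $\beta(\varepsilon)$ be the supremum of the radii of open balls contained in $\Sigma(\Theta,\varepsilon)$, over all $\Theta$ in the fixed compact set that have the given complexity and dimension at most $d$. This is a nondecreasing semialgebraic function. Suppose that it does not tend to $0$ with $\varepsilon$. Then one ball is contained in $\Sigma(\Theta_i,\varepsilon_i)$ for some sequences $\Theta_i$ and $\varepsilon_i\to0$. Along a subsequence, the closures of the $\Theta_i$ have a Hausdorff limit $\Theta_\infty$, which by (S4) is semialgebraic of dimension at most $d$. Since $Q$, $W$ and $R$ range over compact sets, we can pass to the limit in \eqref{eq:deg} for each $\X$ in the ball. The ball then lies in $\Sigma(\Theta_\infty,0)$, contradicting \eqref{eq:dim}.

By (S1), $\beta(\varepsilon)\le C\varepsilon^\gamma$. Every point of $\Sigma(\Theta,\varepsilon)$ is within $\beta(\varepsilon)$ of the boundary of that set, so (S3) gives the volume bound.
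\end{proof}

\section{A limited memory algorithm of near-optimal order}\label{sec:alg}

\subsection{Methods, functions and orders}

An \emph{$m$-vector method} starts from a matrix $V_0\in\R^{n\times m}$. In step $t$, it evaluates $f$ and $\nabla f$ at a point $x_t$ and updates its memory according to
\begin{equation}\label{eq:method}
 x_t=V_{t-1}a_t,\qquad V_t=[V_{t-1},\nabla f(x_t)]\,C_t ,
\end{equation}
where $a_t\in\R^m$ and $C_t\in\R^{(m+1)\times m}$. The matrix $V_0$ may depend on a random seed. The coefficients $a_t$ and $C_t$ may be any measurable functions of the seed and of all function values and gradients obtained so far. Nonlinear conjugate gradient methods, L-BFGS with a scaled identity as initial matrix, its aggregated variant, and the L2-BFGS and LF-BFGS methods of \cite{BJ} are of this form, with $m$ proportional to their memory parameters. Taking $V_t=I$ shows that every method based on function values and gradients is an $n$-vector method.

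For $0<\nu\le1$ and $r\le n$, let $\mathcal F_\nu(r,n)$ be the set of $f\in C^2(\R^n)$ such that $\mu I\preceq\nabla^2f\preceq LI$ for some $0<\mu\le L$, the Hessian is H\"older continuous with exponent $\nu$, and $\nabla^2f(x^*)\in\mathcal L_{r,n}$ at the minimizer $x^*$. The last condition is void when $r=n$. We measure the number of correct digits by
\[
 E_t=\max\Big(1,\ \max_{i\le t}\log\frac1{\|x_i-x^*\|}\Big).
\]
The \emph{optimal order} $\tau_\nu(m,r,n)$ is the supremum of the numbers $\tau$ for which some $m$-vector method has $\liminf_tE_t^{1/t}\ge\tau$ almost surely, for every $f\in\mathcal F_\nu(r,n)$.

\subsection{The algorithm and its convergence}

The algorithm has integer parameters $1\le s\le r$ and $J\ge1$, and we set $q=\lceil r/s\rceil+1$. It draws a Gaussian matrix $Z\in\R^{n\times s}$ once. It maintains an iterate $x$, the gradient $g=\nabla f(x)$ and a step size $\alpha$, initially $1/2$, and it stops if $g=0$. Products with the Hessian are replaced by
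\[
 \mathcal D(w)=\frac{\|w\|}{\|g\|}\Big(\nabla f\Big(x+\frac{\|g\|}{\|w\|}w\Big)-g\Big),\qquad\mathcal D(0)=0,
\]
applied to matrices column by column. One cycle consists of the following steps.
\begin{enumerate}
\item If $\|\nabla f(x-\alpha g)\|\le(1-\alpha^2)\|g\|$, move to $x-\alpha g$. Otherwise, halve $\alpha$. Then set $\eta=\|g\|$ and $\lambda=\eta^\nu(1+|\log\eta|)$.
\item Starting from $Z_0=Z$, compute $Z_{i+1}=\mathcal D(Z_i)$ for $0\le i<q$. Record $S_{2i}=Z_i^TZ_i$ and the symmetric part $S_{2i+1}$ of $Z_i^TZ_{i+1}$.
\item Repeat the following $J$ times.
\begin{enumerate}
\item Let $w_0=g/\|g\|$ and $Y=[Z,w_0]$. Compute $w_{i+1}=\mathcal D(w_i)$ for $0\le i<2q-1$, and record all $Y^Tw_i$. Extend $S_i$ to a symmetric matrix $\widehat S_i$ with last column $Y^Tw_i$.
\item Let $\widehat M=(\widehat S_{i+j+1})_{0\le i,j<q}$ and $\widehat h=(Y^Tw_i)_{0\le i<q}$. Solve $(\widehat M+\lambda I)c=\widehat h$ for $c=(c_0,\dots,c_{q-1})$ by conjugate gradients, taking $c=0$ if nonpositive curvature is met.
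\item Set $d=Yc_{q-1}$, and then $d\leftarrow\mathcal D(d)+Yc_i$ for $i=q-2,\dots,0$. Move to $x-\|g\|d$ if this reduces the gradient norm.
\end{enumerate}
\end{enumerate}
A cycle uses at most $1+qs+(3q-1)J\le q(s+3J)$ gradient evaluations. Besides $x$, $g$ and $Z$, it holds at most two of the blocks $Z_i$ at a time, so this is a $(3s+2)$-vector method. The matrix $\widehat M$ need not be formed, and the other stored scalars number $O(qs^2)=O(rs)$.

\begin{theorem}\label{thm:upper}
For every $f\in\mathcal F_\nu(r,n)$ and every starting point, the iterates converge to $x^*$, and almost surely
\[
 \liminf_{t\to\infty}E_t^{1/t}\ge(1+\nu J/2)^{1/(q(s+3J))}.
\]
\end{theorem}
\begin{proof}
If $\alpha\le1/L$, then $\|\nabla f(x-\alpha g)\|\le(1-\alpha\mu)\|g\|$. The test in step 1 is thus passed whenever $\alpha\le\min(\mu,1/L)$, and $\alpha$ is halved finitely often. Since $\|g\|$ never increases, $\eta\to0$ and $x\to x^*$.

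Let $H=\nabla^2f(x^*)$, let $Z$ satisfy the conclusion of Theorem~\ref{thm:inverse}, and consider a cycle with small $\eta$. The constants below depend on $f$, $Z$ and $q$, but not on the cycle. As $\|x-x^*\|\le\eta/\mu$, we have $\|\mathcal D(w)-Hw\|\le C\eta^\nu\|w\|$. With $U=[Y,HY,\dots,H^{q-1}Y]$, it follows that
\[
 \widehat M=U^THU+O(\eta^\nu),\qquad\widehat h=U^Tw_0+O(\eta^\nu).
\]
By Theorem~\ref{thm:inverse}, there is a vector $c^*$ with $Uc^*=H^{-1}w_0$ and $\|c^*\|\le C$, uniformly over unit vectors $w_0$. Since $\eta^\nu/\lambda\to0$, eventually $\widehat M+\lambda I\succeq U^THU+\lambda I/2$, and the system in step 3(b) is solved exactly. The error $\Delta=c-c^*$ satisfies $(\widehat M+\lambda I)\Delta=O(\lambda)$, so
\[
 \Delta^TU^THU\Delta+\tfrac12\lambda\|\Delta\|^2\le C\lambda\|\Delta\| .
\]
Hence $\Delta=O(1)$ and $U\Delta=O(\lambda^{1/2})$. Step 3(c) then gives $d=Uc+O(\eta^\nu)=H^{-1}w_0+O(\lambda^{1/2})$, and
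\[
 \nabla f(x-\|g\|d)=\|g\|\big(w_0-Hd+O(\eta^\nu)\big)=O(\lambda^{1/2}\|g\|).
\]
The cycle therefore reduces the gradient norm from $\eta$ to at most $\eta(C\lambda^{1/2})^J=\eta^{1+\nu J/2-o(1)}$. Together with the number of evaluations per cycle, this proves the claim.
\end{proof}

\subsection{Limitations of scope}

Orders of convergence are asymptotic and presuppose exact arithmetic. The basis $U$ can be very badly conditioned, so the algorithm shows what is possible and is not offered as a replacement for L-BFGS in double precision. We report no numerical experiments. The bound in the next section applies to all methods of the form \eqref{eq:method}. It does not cover limited memory methods that operate on individual coordinates of their vectors, for example by diagonal scaling.

\section{Worst-case problems}\label{sec:lower}

We now construct a random function on which no $m$-vector method does much better. Until Section~\ref{sec:opt}, we take $r=n$. Fix an integer $u$ with $5\le u<n$, and set
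\begin{equation}\label{eq:par}
\begin{gathered}
 N=n-u,\qquad T=\max\Big(1,\Big\lfloor\frac{u^2}{50mn}\Big\rfloor\Big),\\
 S=\lceil N/T\rceil,\qquad K=1+\nu(2S+2).
\end{gathered}
\end{equation}
Let $\delta_{l+1}=\delta_l^K$ and $\rho_l=\delta_l^\nu$, where $\delta_0>0$ is sufficiently small. Throughout this section, $\delta_0$ and the constants may depend on $n,m,u$ and $\nu$, but not on the levels $l$ and $j$ or on the method.

\subsection{Randomly generated nested quadratics}

The following random objects are independent. The symmetric matrix $A$ is uniform in the Frobenius ball of radius $1/2$ around $2I$. For $l\ge0$, the symmetric matrix $G_l$, the vectors $b_l,\xi_l$ and the scalar $\kappa_l$ are uniform in their unit balls, with the Frobenius norm for $G_l$. Put $h_l(w)=\frac12w^TG_lw+b_l^Tw+\kappa_l$, and define quadratics $F_l$ with minimizers $c_l$ by
\[
 F_0(x)=\tfrac12x^TAx,\qquad F_{l+1}(x)=F_l(x)+\rho_l\delta_l^2\,h_l\Big(\frac{x-c_l}{\delta_l}\Big).
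\]
Their Hessians have eigenvalues in $[1,3]$, and
\begin{equation}\label{eq:centers}
 \nabla^2F_{l+1}=\nabla^2F_l+\rho_lG_l,\qquad c_{l+1}=c_l-\rho_l\delta_l(\nabla^2F_{l+1})^{-1}b_l .
\end{equation}
Let $\psi\in C^3(\R)$ equal $1$ on $(-\infty,9]$, equal $0$ on $[16,\infty)$, and be a polynomial in between. With $z_l=c_l+\delta_l\xi_l$, define
\[
 f_j(x)=F_0(x)+\sum_{l<j}\psi\Big(\frac{\|x-z_l\|^2}{\delta_l^2}\Big)\big(F_{l+1}(x)-F_l(x)\big),\qquad f=\lim_{j\to\infty}f_j .
\]
Let $\mathcal B_l$ be the open ball of radius $4\delta_l$ around $z_l$. By \eqref{eq:centers}, $\mathcal B_{l+1}$ lies within $3\delta_l$ of $z_l$. Hence $f=f_j$ outside $\mathcal B_j$, and $f_j=F_j$ inside it.

\begin{lemma}\label{lem:reg}
The function $f$ belongs to $\mathcal F_\nu(n,n)$, and $\|x-x^*\|\ge\delta_l$ for $x\notin\mathcal B_l$.
\end{lemma}
\begin{proof}
The term with index $l$ has second derivatives $O(\rho_l)$, so the series converges in $C^2$ and $I\preceq\nabla^2f\preceq3I$. Its third derivatives are $O(\delta_l^{\nu-1})$ and are supported where $3\delta_l\le\|x-z_l\|\le4\delta_l$. These shells are disjoint. For two points at distance $t$, the terms with $\delta_l\ge t$ therefore change the Hessian by $O(t^{\nu-1})\,t$ in total, and the other terms by $O(\sum_{\delta_l<t}\rho_l)=O(t^\nu)$. Finally, $\nabla f_j(c_j)=0$, so $x^*=\lim_jc_j$. By \eqref{eq:centers}, $\|x^*-c_l\|\le2\rho_l\delta_l$, which gives the last claim.
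\end{proof}

The offsets $\xi_l$ and the lower order terms of $h_l$ allow us to vary the Hessians while keeping the rest of the function fixed. To make this precise, fix $j$, and for $l\le j$ describe level $l$ as seen from $c_{j+1}$:
\[
 B=\nabla^2F_{j+1},\quad\Phi_l(w)=\frac{(F_l-F_{j+1})(c_{j+1}+\delta_lw)}{\rho_l\delta_l^2},\quad\zeta_l=\frac{z_l-c_{j+1}}{\delta_l}.
\]
We put $\Phi_{j+1}=0$ and identify polynomials with their coefficients.

\begin{lemma}\label{lem:density}
Let $\mathcal I\subset\{0,\dots,j\}$ have at most $4n$ elements. The random vector $(B,(\Phi_l,\zeta_l)_{l\in\mathcal I})$ has norm at most $C$ and a density bounded by $C$. Moreover, $\X=(B,(\nabla^2\Phi_l)_{l\in\mathcal I})$ belongs to $\mathcal K$.
\end{lemma}
\begin{proof}
Condition on $h_l$ and $\xi_l$ for $l\notin\mathcal I$. Let
\[
 d_l=\frac{c_{j+1}-c_l}{\delta_l}=-\sum_{i=l}^j\rho_i\frac{\delta_i}{\delta_l}(\nabla^2F_{i+1})^{-1}b_i .
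\]
Then $B=A+\sum_{i\le j}\rho_iG_i$, $\zeta_l=\xi_l-d_l$, and
\[
 -\Phi_l(w)=h_l(w+d_l)+\sum_{i=l+1}^j\frac{\rho_i\delta_i^2}{\rho_l\delta_l^2}\,h_i\Big(\frac{\delta_l}{\delta_i}w+d_i\Big).
\]
The map $(A,(h_l,\xi_l)_{l\in\mathcal I})\mapsto(B,(-\Phi_l,\zeta_l)_{l\in\mathcal I})$ thus differs from the identity by $O(\rho_0+\rho_1/\rho_0)$ in the $C^1$ norm, on a convex domain of bounded dimension. For small $\delta_0$, it has a $2$-Lipschitz inverse. Its argument is uniformly distributed, and the claims follow.
\end{proof}

\subsection{The progress made in $T$ gradient evaluations}

Fix an $m$-vector method and a level $j$, and write $\delta,\rho,G$ for $\delta_j,\rho_j,G_j$. Run the method on $f_{j+1}$. If it ever evaluates a point in $\mathcal B_j$, renumber the steps so that $x_1$ is the first such point. Up to the choice of $x_1$, the run does not depend on $h_j$. Define
\[
 y_i=x_i-c_j,\qquad y^*=c_{j+1}-c_j,\qquad\Delta_k=\dist\big(y^*,\spn(y_1,\dots,y_k)\big).
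\]

\begin{lemma}\label{lem:window}
There is a constant $\gamma>0$ such that, for $0\le k<N$, the probability that the method enters $\mathcal B_j$, that $\Delta_k>0$ and that $\Delta_{k+T}\le\rho^2\Delta_k$ is at most $C(j+1)^{N+T}\rho^\gamma$.
\end{lemma}
\begin{proof}
\emph{Step 1: describing the run with few parameters.} At each point, $f_{j+1}$ and its gradient agree with those of a polynomial
\begin{equation}\label{eq:piece}
 F_l+\chi\,(F_{l+1}-F_l),\qquad\chi(x)=\widehat\psi(\|x-z_l\|^2/\delta_l^2),
\end{equation}
where $l\le j$ and $\widehat\psi$ is one of the three pieces of $\psi$. Let $p_i$ be the polynomial that applies at $x_i$.

The range of $C_i$ in \eqref{eq:method} lies in a hyperplane of $\R^{m+1}$. Every hyperplane is the range of an $m\times m$ identity matrix with one extra row inserted. By induction on $i$, we may assume that each $C_i$ has this form. Doing so can only enlarge the range of $V_i$, so the same points $x_i$ can still be chosen. A step is now described by $2m$ real coefficients, namely $a_i$ and the extra row.

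We call the choices of $l$, $\widehat\psi$ and the position of the extra row in steps $1,\dots,k+T$ the \emph{pattern} of the run. There are at most $C(j+1)^{N+T}$ patterns. It suffices to fix one and to prove the bound $C\rho^\gamma$ for runs with this pattern.

\emph{Step 2: varying the unseen part of $G$.} Condition on the seed, $A$, all levels $l<j$, and $b_j,\kappa_j,\xi_j$. The value and gradient at $x_i$ depend on $G$ only through $Gy_i$. As in other lower bounds for matrix-vector products \cite{BHSW}, we reveal $Gy_1,\dots,Gy_k$ in turn. This fixes $Q=\spn(y_1,\dots,y_k)$, $V_k$ and $x_{k+1}$. It leaves $G$ in a slice of the unit ball, parallel to the symmetric matrices $E$ with $EQ=\{0\}$. Each product reveals the orthogonal projection of $G$ onto a subspace determined by the earlier products. By Fubini's theorem, an event that meets every slice in volume at most $\varepsilon$ thus has probability at most $C\varepsilon$.

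Fix a slice. By \eqref{eq:centers}, $By^*=-\rho\delta b_j$ is constant on it, and so is the restriction of $B$ to $Q$. Hence the vector $\bar y\in Q$ for which $B(y^*-\bar y)\perp Q$ is constant, and so is $B(y^*-\bar y)$. If the latter is zero, then $\Delta_k=0$. Otherwise, write it as $\beta\phi$ with $\beta>0$ and $\|\phi\|=1$. Since $I\preceq B\preceq3I$,
\begin{equation}\label{eq:phi}
 \phi\perp Q,\qquad\Delta_k\le\beta,\qquad\phi^Ty^*=\beta\,\phi^TB^{-1}\phi\ge\beta/3 .
\end{equation}

Continue the recurrence \eqref{eq:method} from $V_k$ and $x_{k+1}$, with $\nabla p_i$ in place of the gradient and with free coefficients. This defines $y_{k+1},\dots,y_{k+T}$ as polynomials in $G$ and $2m(T-1)$ coefficients. Let $\theta$ consist of these coefficients and $T$ weights $\omega_i$, and put
\[
 \Psi(G,\theta)=\beta^{-1}\Pi_{Q^\perp}\Big(\sum_{i=k+1}^{k+T}\omega_iy_i(G,\theta)-y^*(G)\Big).
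\]
This is a smooth semialgebraic map of bounded complexity. If the event in the lemma occurs with our pattern, then $\|\Psi(G,\theta)\|\le\rho^2$ for some $\theta$. On the set of $G$ for which such a $\theta$ exists, choose one semialgebraically by (S1), and call it $\theta(G)$. By Lemma~\ref{lem:deriv} in the appendix, outside a subset of volume $C\rho^{1/2}$, the map $\theta(G)$ is differentiable and $G\mapsto\Psi(G,\theta(G))$ has a derivative of norm at most $\rho^{3/2}$. The excluded subsets contribute probability at most $C\rho^{1/2}$. Consider a $G$ that is not excluded, and evaluate everything below at $(G,\theta(G))$.

\emph{Step 3: the derivative is a short recurrence.} Let $\widehat Q=Q+\spn(y^*)$. For $v\in\widehat Q^\perp$, a dot denotes the derivative with respect to $G$, at fixed $\theta$, in the direction $E_v=v\phi^T+\phi v^T$. We require that the derivative of $\theta(G)$ in this direction vanishes and that $v\perp y_i$ for $k<i\le k+T$. These are $2m(T-1)+2T$ linear conditions on $v$. They give
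\begin{equation}\label{eq:dot}
 \|\dot\Psi\|\le2\rho^{3/2}\|v\|,\qquad\dot y^*=-\rho\,(\phi^Ty^*)B^{-1}v .
\end{equation}
The polynomial $p_i$ depends on $G$ only if its level is $j$, and then only through the term $\frac\rho2\chi(x)(x-c_j)^TG(x-c_j)$. As $E_vy_i=(\phi^Ty_i)v$ and $y_i^TE_vy_i=0$, the gradients $g_i=\nabla p_i(x_i)$ satisfy
\begin{equation}\label{eq:lin}
 \dot y_i=\dot V_{i-1}a_i,\qquad\dot g_i=\nabla^2p_i(x_i)\dot y_i+\mu_iv,\qquad\dot V_i=[\dot V_{i-1},\dot g_i]\,C_i ,
\end{equation}
where $\dot V_k=0$ and the scalars $\mu_i$ do not depend on $v$.

Differentiating \eqref{eq:piece} twice shows that, on vectors orthogonal to $x_i-z_l$ and $\nabla(F_{l+1}-F_l)(x_i)$, the matrix $\nabla^2p_i(x_i)$ agrees with
\[
 H_i=B+\alpha_i\nabla^2\Phi_l+\alpha_i'\nabla^2\Phi_{l+1}+\alpha_i''I
\]
for some scalars $\alpha_i,\alpha_i',\alpha_i''$. Let $\mathcal I$ consist of the levels $l$ in the pattern and their successors $l+1\le j$, and let $\X$ be as in Lemma~\ref{lem:density}. With $H_i$ in place of $\nabla^2p_i(x_i)$, the recurrence \eqref{eq:lin} produces vectors $P_i(\X)v$ and $O_i(\X)v$ in place of $\dot y_i$ and $\dot g_i$. Here, as formal polynomials,
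\begin{equation}\label{eq:poly}
 P_i\in\spn(O_{k+1},\dots,O_{i-1}),\qquad O_i=H_iP_i+\mu_i .
\end{equation}
We also require each $P_i(\X)v$ to be orthogonal to the two vectors just mentioned. By induction on $i$, we then have $\dot y_i=P_i(\X)v$. All our conditions together define a subspace $W$ of codimension at most $D=2m(T-1)+4T$ in $\widehat Q^\perp$.

Let $P=-\sum_i\omega_iP_i/(\rho\,\phi^Ty^*)$ and $R=X_0P-1$. By \eqref{eq:phi} and \eqref{eq:dot}, every $v\in W$ satisfies
\begin{equation}\label{eq:inv}
 \dist\big(P(\X)v-B^{-1}v,\,Q\big)\le6\rho^{1/2}\|v\| .
\end{equation}
Multiplying by $B$, we see that $(\X,\widehat Q,R)$ is $(D,18\rho^{1/2})$-degenerate.

\emph{Step 4: degeneracy is unlikely.} Note that $\dim\widehat Q\le k+1\le n-u$. If $T=1$, then $P=0$ and $D=4<u$, so $W\ne\{0\}$. For $v\perp Q$ we have $\dist(B^{-1}v,Q)\ge\|v\|/3$, so \eqref{eq:inv} is impossible and the proof is complete.

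Let $T\ge2$. By \eqref{eq:poly}, the span of $1,O_{k+1},\dots,O_{k+T-1},R$ is closed under every $\partial_l$, and $R$ has degree at most $T$. So $R$ has length at most $T$. Its constant term is $-1$, so dividing it by the Euclidean norm of its coefficients preserves degeneracy. Let $\mathcal R$ be the closure of the set of normalized polynomials obtained as the $2m(T-1)$ coefficients and the $5T$ scalars $\omega_i/(\rho\,\phi^Ty^*),\mu_i,\alpha_i,\alpha_i',\alpha_i''$ range over all real values. It is a compact semialgebraic set of nonzero polynomials of length at most $T$, and $\dim\mathcal R\le D+T$. Up to renaming of variables, only finitely many such sets occur as $j$ and the pattern vary.

Now fix the $\zeta_l$ and the linear and constant terms of the $\Phi_l$, for $l\in\mathcal I$. By \eqref{eq:piece}, $\nabla p_i(x)$ is then a fixed polynomial of bounded degree in $x-c_{j+1}$ and the products of this vector with the matrices in $\X$. Also,
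\[
 \widehat Q=\spn(c_{j+1}-c_j,\ x_1-c_{j+1},\ \dots,\ x_k-c_{j+1}).
\]
A procedure of bounded complexity can therefore generate these vectors in order, taking as parameters $V_0$, $c_j$, $c_{j+1}$ and the $2mk$ coefficients of the first $k$ steps. It skips vectors that depend linearly on their predecessors, and adds arbitrary ones at the end to reach dimension $n-u$. It has $M\le5mn$ parameters, and for their true values its subspace contains $\widehat Q$.

Since $T\le u^2/(50mn)$, we have $D+2T\le8mT\le u/4$ and $M+\dim\mathcal R\le6mn<u^2/(8T)$, so \eqref{eq:cond} holds. By Theorem~\ref{thm:short}, $\X$ lies in a set of volume at most $C\rho^\gamma$, for some $\gamma\in(0,1/2]$. This set depends only on the pattern and on the quantities just fixed. By Lemma~\ref{lem:density} and Fubini's theorem, the probability of this is at most $C\rho^\gamma$.
\end{proof}

\subsection{The optimal order}\label{sec:opt}

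From here on, $r\le n$ is arbitrary and $\bar m=\min(m,r)$.

\begin{theorem}\label{thm:lower}
Let $u$ be an integer with $5\le u<r$. There is a probability distribution on $\mathcal F_\nu(r,n)$ under which every $m$-vector method almost surely satisfies
\[
 \limsup_{t\to\infty}E_t^{1/t}\le\Big(1+204\,\nu\bar m\,\frac{r^2}{u^2}\Big)^{1/(r-u)} .
\]
\end{theorem}
\begin{proof}
First let $r=n$, and take the function $f$ constructed above. The $\rho_j$ decay doubly exponentially. By Lemma~\ref{lem:window} and the Borel--Cantelli lemma, almost surely the following holds for all large $j$: we have $\|b_j\|\ge15\rho_j$, and the event in the lemma occurs for none of $k=0,T,\dots,(S-1)T$. If the method enters $\mathcal B_j$ for such a $j$, then \eqref{eq:centers} gives $\Delta_0\ge5\delta_j\rho_j^2$, and hence
\[
 \Delta_N\ge\Delta_{ST}>5\delta_j\rho_j^{2S+2}=5\delta_{j+1}.
\]
All points of $\mathcal B_{j+1}$ are within $5\delta_{j+1}$ of $c_{j+1}$, so none of $x_1,\dots,x_N$ lies in $\mathcal B_{j+1}$. The runs on $f$ and $f_{j+1}$ agree until that ball is entered. On $f$, the method thus needs at least $Nj-O(1)$ evaluations to enter $\mathcal B_j$, where the constant may be random. Lemma~\ref{lem:reg} gives $E_t=O(K^{t/N})$. Finally, \eqref{eq:par} gives $T\ge\max(1,u^2/(100mn))$, so $S\le100\bar mn^2/u^2+1$ and $K\le1+204\nu\bar mn^2/u^2$.

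For $r<n$, construct $f$ on $\R^r$ and use $f(x)+\|x'\|^2$ on $\R^r\times\R^{n-r}$. This function belongs to $\mathcal F_\nu(r,n)$. The first $r$ rows of $V_t$ form an $m$-vector method for $f$, because the remaining rows can be computed from the seed and the history. The error in the first $r$ coordinates is at most the total error.
\end{proof}

The restriction $\nu\le1$ was used only in Lemma~\ref{lem:reg}. For an integer $\nu\ge2$ and $\psi\in C^{\nu+2}$, the same construction gives a function with Lipschitz continuous derivatives of order $\nu+1$, and the same bound holds. A fixed number of additional derivatives therefore does not change the leading term in the next theorem.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, whenever $0<\nu\le1$, $r\le n$ and $\bar m\ge10$, the optimal order $\tau=\tau_\nu(m,r,n)$ satisfies
\begin{equation}\label{eq:theta}
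 C^{-1}\log(1+\nu\bar m)\le r\log\tau\le C\log(1+\nu\bar m).
\end{equation}
If also $\nu\bar m\ge3$, then
\begin{equation}\label{eq:sharp}
 |r\log\tau-\log(\nu\bar m)|\le2\log\log(\nu\bar m)+C .
\end{equation}
\end{theorem}
\begin{proof}
By Fubini's theorem, for each method there is a fixed function on which the bound of Theorem~\ref{thm:lower} holds for almost every seed. That bound therefore applies to $\tau$. The choice $u=\lceil r/2\rceil$ gives the right inequality in \eqref{eq:theta}. For the left one, use Theorem~\ref{thm:upper} with $s=J=\lfloor(\bar m-2)/3\rfloor\ge\bar m/5$, for which $q(s+3J)\le4(r+2s)\le7r$.

By \eqref{eq:theta}, it suffices to prove \eqref{eq:sharp} when $\Lambda=\log(\nu\bar m)$ exceeds a large constant. Take $s=\lfloor\bar m/\Lambda\rfloor$ and $J=\lfloor s/\Lambda\rfloor$ in Theorem~\ref{thm:upper}, and $u=\lceil r/\Lambda\rceil$ in Theorem~\ref{thm:lower}. These choices are admissible because $r\ge\bar m\ge e^\Lambda$. They give
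\[
 \frac{\log\big(e^\Lambda/(8\Lambda^2)\big)}{(1+2/\Lambda)(1+3/\Lambda)}\le r\log\tau\le\frac{\log(205\,e^\Lambda\Lambda^2)}{1-2/\Lambda},
\]
which implies \eqref{eq:sharp}.
\end{proof}

\section{Conclusions and further work}

We have determined, including the leading constant, how the best order of convergence depends on the number of stored vectors. With a Lipschitz continuous Hessian that lies in $\mathcal L_{r,n}$ at the minimizer, the number of gradient evaluations needed as $\varepsilon\to0$ is
\[
 (1+o(1))\,\frac{r\log\log(1/\varepsilon)}{\log\min(m,r)},
\]
where $o(1)$ tends to zero as $\min(m,r)$ grows. For a H\"older exponent $\nu<1$, the efficiency $\log\tau$ grows in proportion to $\min(m,r)$ up to about $1/\nu$, and logarithmically after that.

Several questions remain. The quantity $\tau^r$ is determined only up to logarithmic factors. We do not know whether operations on individual coordinates can raise the order of a method that stores $O(mn)$ real numbers and uses algebraic update formulas. It would also be useful to find a numerically stable version of the algorithm, and to learn whether a least-change update in the spirit of \cite{BJ} can reach the optimal order.

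\appendix
\section{Appendix}
\subsection{Results on semialgebraic sets}

A set is semialgebraic if it is a finite Boolean combination of solution sets of real polynomial inequalities, and a map is semialgebraic if its graph is. Its \emph{complexity} is a bound on the number of variables and on the number and degrees of the polynomials. The coefficients are unrestricted. We use the following published results, of which (S1) and (S2) can be found in \cite{BCR,vdD}.

\begin{itemize}
\item[(S1)] A set defined by a fixed first-order formula from semialgebraic sets of bounded complexity is semialgebraic of bounded complexity. A point can be chosen in each nonempty member of a semialgebraic family by a semialgebraic map of bounded complexity. A semialgebraic map on a subset of $\R^d$ is $C^1$ outside a set of dimension less than $d$. The domain of a semialgebraic function of one variable splits into points and intervals, their number bounded in terms of the complexity, on which the function is continuous and monotone. If such a function tends to $0$ as $\varepsilon\downarrow0$, it is $O(\varepsilon^\gamma)$ for some $\gamma>0$.
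\item[(S2)] The points whose fiber under a semialgebraic map has dimension $i$ form a semialgebraic set $Y_i$, and the preimage of $Y_i$ has dimension $i+\dim Y_i$. In particular, a semialgebraic subset with codimension at least $c$ in every fiber has codimension at least $c$ in the domain. Also, the union of a semialgebraic $d$-parameter family of sets of dimension at most $i$ has dimension at most $i+d$.
\item[(S3)] Within a fixed ball, the $\varepsilon$-neighborhood of the zero set of a nonzero polynomial has volume at most $C\varepsilon$, where $C$ depends only on the ball, the dimension and the degree \cite{Wongkew}. This applies to the boundary of a semialgebraic set of bounded complexity, which lies in the zero set of the product of its nonzero defining polynomials.
\item[(S4)] A Hausdorff limit of uniformly bounded compact semialgebraic sets of bounded complexity and dimension at most $d$ is semialgebraic of dimension at most $d$ \cite{Brocker,vdDlim}.
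\end{itemize}

\begin{lemma}\label{lem:deriv}
Let $\Psi$ be a semialgebraic map on a subset of the unit ball of $\R^d$, with $\|\Psi\|\le\varepsilon$. The set of points of its domain where $\Psi$ is not differentiable, or has a derivative of norm greater than $\lambda$, has volume at most $C\varepsilon/\lambda$. The constant depends only on the complexity.
\end{lemma}
\begin{proof}
By (S1), $\Psi$ is differentiable almost everywhere, and each component has a bounded number of monotone pieces on every line parallel to a coordinate axis. The integral of the absolute value of the corresponding partial derivative along such a line is therefore at most $C\varepsilon$. By Fubini's theorem, the norm of the derivative has integral at most $C\varepsilon$. Markov's inequality gives the result.
\end{proof}

\end{document}
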